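# Frequency Borders Can Slow Down the Compact Genetic Algorithm on Truly Multi-valued OneMax Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krejca and Witt (2026) showed that the $r$-valued compact genetic algorithm without frequency borders optimizes G-OneMax in $nr\operatorname{polylog}(n)$ iterations if $r=O(n^{1/6-\varepsilon})$. They expect their analysis to extend to borders. We study how far such an extension can go. Let the lower border be $b/((r-1)n)$ for a constant $b$, where $b=1$ is the standard choice. For $r=n^{\Omega(1)}$ in the above range and a suitable hypothetical population size $K=\Theta(r\sqrt n\log^4 n)$, we prove the following with high probability.

- With the standard borders, the bound on G-OneMax remains valid.
- For $b\ge4$, the runtime on G-OneMax is at least $r^{\pi b^2/8-2}$. The constant $\pi/8$ is optimal, and already $b=5$ breaks the borderless bound for suitable $r$.
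- On the sphere function, which squares the distance to the optimal value in each position, the standard borders raise the runtime from $nr\operatorname{polylog}(n)$ to $e^{\Theta(r)}$ if $r\le n^{1/12}$.

The lower bounds come from a feedback effect. The borders keep suboptimal values in the model, and these values create noise that weakens the selection against them.

## 1 Introduction

Estimation-of-distribution algorithms (EDAs) commonly confine their sampling frequencies to an interval, so that no value is lost forever. The ends of this interval are called *borders*. For the binary compact genetic algorithm (cGA [HLG99]) on OneMax, the usual borders are compatible with a runtime of $O(n\log n)$ [SW19]. The known slowdown for smaller population sizes is caused by genetic drift [LSW21].

Ben Jedidia, Doerr, and Krejca [BDK24] extended univariate EDAs, including their borders, to the search space $\{0,\dots,r-1\}^n$. They proposed the lower border $1/((r-1)n)$. The resulting $r$-cGA was first analyzed on functions that only ask whether a value is optimal [AW24, HUSMA25]. For one such function, Adak and Witt [AW25] also covered borders.

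The function $\text{G-OneMax}(x)=\sum_i x_i$ distinguishes all $r$ values. Adak and Witt [AW25] proved a runtime of $O(nr^3\log^2 n\log r)$ for it. Krejca and Witt [KW26] reduced this to $O(nr\log^3n\log^3r)$ for $r=O(n^{1/6-\varepsilon})$. More generally, they obtained $O(K\sqrt n\log n\log r)$ for polynomial $K\ge c^*r\sqrt n\ln^2n\ln^2r$, where $c^*$ is a large constant. Both analyses exclude borders, and Krejca and Witt state the belief that their arguments carry over to non-trivial ones. We know of no runtime analysis of the $r$-cGA with borders on G-OneMax.

The belief is natural. With lower border $b/((r-1)n)$, the best permitted model samples the optimum with probability $(1-b/n)^n\approx e^{-b}$, whatever $r$ is. A constant $b$ thus appears to cost only a constant factor.

**Our contribution.** We show that the algorithm can stay far from the best permitted model, even when $K$ is large enough to prevent the loss of optimal values by genetic drift. The table lists our bounds for $r=n^{\Omega(1)}$ and $K=r\lceil\sqrt n\ln^4n\rceil$. It assumes $r=O(n^{1/6-\varepsilon})$ for G-OneMax and $r\le n^{1/12}$ for $\text{Sphere}(x)=-\sum_i(r-1-x_i)^2$. Theorems 3 and 4 cover wider ranges.

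| Function | Borders | Lower bound | Upper bound |
|---|---|---|---|
| G-OneMax | standard ($b=1$) | – | $O(nr\log^6n)$ |
| G-OneMax | $b\ge4$ | $r^{\pi b^2/8-2}$ | $O(nr\log^6n+r^{\pi b^2/8+b}\log n)$ for large $b$ |
| Sphere | none | – | $O(nr\log^6n)$ |
| Sphere | standard ($b=1$) | $e^{\Omega(r)}$ | $e^{O(r)}$ |

For these $r$, the bound of [KW26] therefore does extend to the standard borders. However, this extension can fail if the lower border is multiplied by five, and it fails exponentially if the distances are squared. Larger population sizes do not restore it (Corollary 5).

The lower bounds rest on two arguments.

(1) We construct explicit distributions of mass over the suboptimal values that *sustain themselves*. They generate so much noise that selection removes less mass than the border adds.

(2) We show that the algorithm builds up such a distribution before it comes close to the optimum and then keeps it for a long time. This argument makes no assumption about how the earlier part of the run went.

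**Limitation.** We assume $r\to\infty$ and prove nothing for $K<r\ln^{30}n$. The lower bound on G-OneMax needs $b\ge4$. For subpolynomial $r$, our upper bounds have factors of $\log n$ where [KW26] has $\log r$. One step uses compactness, so we give no explicit value of $n$ from which the lower bounds apply.

**Outline.** Section 2 fixes the setting. Section 3 states the results and explains the ideas, and Section 4 presents the lemmas behind them. Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

Asymptotic notation refers to $n\to\infty$. Throughout, $b\ge0$ is a constant, $r\to\infty$, $K/r\to\infty$, and both $r$ and $K$ are at most polynomial in $n$. Hidden constants may depend on $b$. We write $\Delta Z$ for the change of a quantity $Z$ in one iteration. Probabilities and expectations concerning one iteration are conditional on the past.

### 2.1 The $r$-Valued Optimization Setting

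Let $R=r-1$. We call $R-x_i\in[0..R]$ the *deficit* of $x$ at position $i$. For $g\in\{1,2\}$, we maximize
$$f_g(x)=-\sum_{i=1}^n(R-x_i)^g .$$
Up to an additive constant, $f_1$ is G-OneMax, and $f_2$ is Sphere. For a deficit $d$, we put $v_d=d/R$ and call $u_d=v_d^g$ its *cost*.

### 2.2 The $r$-Valued Compact Genetic Algorithm with Borders

We use the algorithm of [BDK24] and index frequencies by deficits. The borders are
$$a=\frac b{Rn}\qquad\text{and}\qquad 1-Ra=1-\frac bn .$$
All frequencies $p_{i,d}$ start at $1/r$. An iteration has three steps.

1. Sample two individuals. Their deficits $X_i,Y_i$ are all independent, and both have distribution $p_{i,\cdot}$.
2. Rank the individuals by fitness, breaking ties uniformly at random. Let $d_i^+$ be the deficit of the winner at position $i$ and $d_i^-$ that of the loser. Add $1/K$ to $p_{i,d_i^+}$ and subtract $1/K$ from $p_{i,d_i^-}$.
3. Clamp all frequencies to $[a,1-Ra]$. In each row, multiply the parts above $a$ by the common factor that makes the row sum to $1$ [BDK24, Eq. (1)].

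The runtime $T$ is the number of iterations until the optimum is sampled. If $b=0$ and $r$ divides $K$, this is the algorithm of [KW26].

### 2.3 Mathematical Tools

We use Chernoff and Hoeffding bounds, the bounded-differences inequality [McD98], and the additive drift theorem. We also use $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$, which follows from log-convexity. The next statement is a variant of Hajek's negative drift argument [Haj82].

**Theorem 1.** Let $(Z_t)$ be an adapted process with $Z_0\le x_1<x_2$, let $\tau$ be a stopping time, and let $\theta>0$ and $\theta',\epsilon\ge0$. Assume for all $t<\tau$:

- If $Z_t\in(x_1,x_2]$, then $\mathrm E[e^{\theta\Delta Z_t}]\le e^{\theta'}$.
- If $Z_t\le x_1$, then $\Pr[Z_{t+1}>(x_1+x_2)/2]\le\epsilon$.

Then
$$\Pr[\exists t\le\min\{N,\tau\}\colon Z_t>x_2]\le N\bigl(\epsilon+e^{\theta'N-\theta(x_2-x_1)/2}\bigr).$$

The second tool gives Esseen's concentration inequality with an asymptotically sharp constant.

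**Theorem 2 (Selberg; see [Vaa85]).** For each $A>0$, the indicator function of $[-1,1]$ has a continuous majorant with integral $2+2\pi/A$ whose Fourier transform vanishes outside $[-A,A]$. Hence, by Fourier inversion, a random variable $Z$ with characteristic function $\varphi$ satisfies, for $u>0$,
$$\Pr[|Z|\le u]\le\Bigl(1+\frac\pi A\Bigr)\frac u\pi\int_{|\xi|\le A/u}|\varphi(\xi)|\,d\xi .$$

## 3 Main Results and Proof Overview

Our lower bounds are stated in terms of
$$M=\min\{K/r,\;nr/K\}\qquad\text{and}\qquad m=\min\{r,\,M^{1/3}\}.$$
We always have $M\le\sqrt n$. We have $m=r$ whenever $r^4\le K\le n/r^2$, which includes the best choice of $K$ in [KW26] throughout their range of $r$.

**Theorem 3.** Let $r\ln^{30}n\le K\le nr/\ln^{30}n$.

(a) On G-OneMax with $b\ge4$, we have $T\ge m^{\pi b^2/8-2}$ with probability $1-O(m^{-1/4})$.

(b) On Sphere with $b\ge1$, we have $T\ge e^{\Omega(m)}$ with probability $1-e^{-\Omega(m)}$.

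**Theorem 4.** Let $r^g\le n^{1/6}$ and $K\ge r\sqrt n\ln^4n$. With probability $1-O(1/n)$, the runtime on $f_g$ is
$$O\bigl(K\sqrt n\log^2n+T_b\log n\bigr),$$
where $T_b$ can be chosen as follows.

(a) On G-OneMax, $T_b=r^{\pi b^2/2+b+1}$.

(b) On G-OneMax, $T_b=r^{\pi b^2/8+b}$ if $b$ exceeds a sufficiently large absolute constant, $r=n^{\Omega(1)}$, and $K\le n/r^2$.

(c) On Sphere, $T_b=e^{O(r)}$.

(d) On both functions, $T_b=0$ if $b=0$ and $r$ divides $K$.

For $b\le1$, part (a) gives $T_b\le n$, which is negligible. Part (b) shows that $\pi/8$ in Theorem 3 cannot be increased.

**Corollary 5.** Each of the following holds with probability $1-o(1)$.

(a) On Sphere with $b\ge1$, $r=\omega(\log n)$, and any $K\ge r\ln^{30}n$, we have $T\ge n^{3/2}r/\ln^{32}n$.

(b) On G-OneMax with $b\ge5$, $r=\lceil n^{0.16}\rceil$, and any $K\ge r^4$, we have $T\ge n^{1.17}$, whereas $nr=\Theta(n^{1.16})$.

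**High-level proof idea.** This explanation is heuristic and is not used in the proofs. A frequency at the lower border gains when its value wins but loses nothing when its value loses. The border therefore acts like mutation in the classical mutation–selection balance.

Let $s(u)$ be the probability that a cost of $u$ decides the ranking. Near the optimum, the total mass $\lambda$ of a deficit of cost $u$ changes in $K$ iterations by about
$$\frac bR\bigl(1+s(u)\bigr)-2s(u)\lambda .$$
The suboptimal values also add noise to the ranking. If the noise has a bounded density, then $s(u)=O(u)$. Deficit $d$ then keeps a mass of order $1/d$ on G-OneMax and of order $r/d^2$ on Sphere. These masses sum to $\Theta(\log r)$ and $\Theta(r)$, respectively. The probability of sampling the optimum is exponentially small in this sum.

For large $b$, the noise on G-OneMax is almost Gaussian, say with variance $\sigma^2$. The balance is then reached at mass $\alpha/d$ with $\alpha\approx b\sigma\sqrt{\pi/8}$. These masses in turn produce $\sigma^2\approx\alpha$, and so $\alpha\approx\pi b^2/8$.

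**More detailed proof idea.** Let
$$q_{i,d}=p_{i,d}-a,\qquad z_i=p_{i,0},\qquad\Lambda=\sum_i(1-z_i).$$
A sample is optimal with probability $\prod_iz_i\le e^{-\Lambda}$.

Let $D=\sum_j(u_{X_j}-u_{Y_j})$ and $\sigma^2=\operatorname{Var}[D]$. Let $D_i$ be the same sum without position $i$. It is symmetric, and its characteristic function $\varphi_i$ is non-negative. We define the *signal*
$$s_i(u)=\mathrm E[\operatorname{sgn}(u+D_i)],\qquad\text{and}\qquad\bar s_i=\sum_dp_{i,d}\,s_i(u_d).$$
The function $s_i$ is odd and non-decreasing, and $s_i(u)=\Pr[-u<D_i\le u]$ for $u>0$. It plays the role of the probability of a biased step in [SW19, KW26].

Mass on a suboptimal value need not create noise, since a row may be concentrated on that value. We therefore discount rows that are far from optimal and consider
$$\lambda_d=\sum_ip_{i,d}\,z_i^k\quad(d\in[1..R]),\qquad\text{where }k=\lceil\ln^3n\rceil .$$
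Lower bounds on all $\lambda_d$ imply upper bounds on the signal. These imply that each $\lambda_d$ has positive drift near its lower bound. We can thus raise the lower bounds slowly, as in the method of subsolutions for differential equations. Since $\Lambda$ can only decrease at a limited speed, the final lower bounds are in place before the optimum is within reach.

## 4 The Building Blocks of Our Main Proofs

### 4.1 The Effect of One Iteration

Let $\delta=2r(a+1/K)$. Because of the borders, $q_{i,d}$ need not be a multiple of $1/K$. For upper bounds we use the rounded value $q^\uparrow_{i,d}=\lceil Kq_{i,d}\rceil/K$. Let $I_{i,d}$ indicate the event $d\in\{X_i,Y_i\}$.

**Lemma 1.** For every frequency matrix and every position $i$, the following hold.

(a) $K|\Delta p_{i,d}|\le2(I_{i,d}+p_{i,d})\,\mathbb 1\{X_i\ne Y_i\}$ for all $d$.

(b) If $d\ge1$ and $s_i(u_d)\le S=O(1)$, then
$$K\,\mathrm E[\Delta p_{i,d}]\ge a(1+S-\delta)-\bigl(2S+O(\delta+aK)\bigr)p_{i,d}.$$

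(c) $K\,\mathrm E[\Delta z_i]\ge2z_i\bar s_i-O(\delta z_i)$.

(d) For all weights $w_d\ge0$,
$$K\,\mathrm E\Bigl[\Delta\sum_dw_dq^\uparrow_{i,d}\Bigr]\le-2\sum_{d'<d}p_{i,d}p_{i,d'}(w_d-w_{d'})s_i(u_d-u_{d'})+a\sum_dw_d\bigl(1+s_i(u_d)\bigr).$$

(e) $\Pr[-K\Delta\Lambda>x+2n(a+1/K)]\le3e^{-\Omega(x^2/n)}$ for all $x>0$.

The next lemma is a Fourier-analytic counterpart of the bound on biased steps in [KW26]. Put
$$y=\sqrt{\sigma^2+2/3}\qquad\text{and}\qquad\beta=\frac1{\sqrt{2\pi}\,y}.$$

**Lemma 2.** For all $i$ and $u\in[0,1]$, we have $s_i(u)\ge\beta u$. Moreover, $\frac1{2\pi}\int_{-2}^2\varphi_i\ge\beta$.

### 4.2 Self-Sustaining Noise

In this subsection, the assumptions of Theorem 3 hold. A function $h$ on $(0,1]$ describes the mass $h(v_d)/R$ that we want to guarantee for deficit $d$. We write $h^c(v)=h(\max\{v,c\})$ for its truncation at $c\ge0$.

The idealized noise $Z_h$ is the symmetric infinitely divisible random variable with characteristic function $e^{-\psi_h}$, where
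$$\psi_h(\xi)=2\int_0^1\bigl(1-\cos(\xi v^g)\bigr)h(v)\,dv .$$
We use the concentration function $\mathcal Q(Z,u)=\sup_x\Pr[|Z-x|\le u]$. Finally, we define
$$F_h(x)=\exp\Bigl(-\frac2g\,xh(x)-2\int_x^1h\Bigr),\qquad S_h(v)=v^g\Bigl(1+g\int_v^1\frac{F_h(x)}{x^{g+1}}\,dx\Bigr).$$

**Definition 1.** Let $c_*=A/m$ for a constant $A\ge4$ chosen in Lemma 4, and let $\alpha^*=\pi b^2/8-7/4$. A *stage* is a triple $(h,S,c)$ of one of the following types.

| Type | Function | $h(v)$ | $S(v)$ | $c$ |
|---|---|---|---|---|
| I | Sphere | $\frac34\max\{\frac1v,\frac1{100v^2}\}$ | $S_h(v)$ | in $[c_*,1]$ |
| II | G-OneMax | $1/v$ | $S_h(v)$ | in $[c_*,1]$ |
| III | G-OneMax | $\alpha/v$ with $1\le\alpha\le\alpha^*$ | $\frac{\sqrt{2\alpha/\pi}}{\alpha-1/2}\,v$ | $c_*$ |

The *final stage* is type I with $c=c_*$ for Sphere, and type III with $\alpha=\alpha^*$ for G-OneMax. A frequency matrix *covers* a stage if $\lambda_d\ge h^c(v_d)/R$ for all $d\in[1..R]$.

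The first lemma says that $S$ bounds the signal under the idealized noise, and that at this signal the border adds more mass than selection removes.

**Lemma 3.** Let $h$ and $S$ be as in Definition 1.

(a) We have $\mathcal Q(Z_{h^c},v^g)\le S(v)$ for all positive $v\in[c,1]$. Here $c\in[0,1]$ is arbitrary for types I and II, and $c=0$ for type III.

(b) There is a constant $\eta>0$, depending only on $b$, such that $2h(v)S(v)\le b(1+S(v))-4\eta$ for all $v\in(0,1]$.

The second lemma transfers part (a) to the algorithm.

**Lemma 4.** Let $\varepsilon>0$ be a constant, and choose $A\ge4$ with $\pi/A<\varepsilon$. The following hold for sufficiently large $n$.

(a) If a matrix covers a stage $(h,S,c)$, then $s_i(v^g)\le(1+\varepsilon)S(v)$ for all $i$ and all $v\in[c,1]$.

(b) On G-OneMax with $m=r$, a matrix covering the final stage satisfies $s_i(u_d)\ge(2\beta-C_0b^{-3})u_d$ for all $i$ and $d$, where $C_0$ is an absolute constant.

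This leads to the central statement.

**Lemma 5.** With probability $1-e^{-\Omega(mk)}$, in each of the first $e^{m\ln^2n}$ iterations, we have $\Lambda\ge n/(2k^2)$ or the matrix covers the final stage.

### 4.3 Progress Toward the Optimum

In this subsection, the assumptions of Theorem 4 hold. Let
$$\Phi=-\sum_i\ln z_i,\qquad U=\sum_{i,d}u_dq^\uparrow_{i,d},\qquad U_0=4(2b+1)\sqrt n,\qquad H=\frac1R\sum_{d=1}^R\frac1{u_d}.$$
On G-OneMax, $H\in[\ln r,\ln r+1]$. On Sphere, $H\in[R,2R]$. We call a matrix *regular* if $U\le2U_0$ and $z_i\ge1/(4r)$ for all $i$.

**Lemma 6.** Regular matrices satisfy $\beta=\Omega(n^{-1/4})$. With probability $1-O(1/n)$, there is an iteration $t=O(K\sqrt n\log^2n)$ from which on the matrix is regular for $n^H$ iterations.

For the rest of the run, we need a potential that gives large weight to small deficits, since these receive the weakest signal. Let $w_0=0$ and
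$$w_d=2u_d+\frac1{Hu_d}\quad(d\ge1),\qquad W=\frac{R^g\ln r}H,\qquad\chi(z)=z-1-\ln z .$$
We define
$$V=\sum_{i,d}w_dq^\uparrow_{i,d}+3W\sum_i\chi(z_i)\qquad\text{and}\qquad\ell=\Phi/H .$$

**Lemma 7.** Consider a regular matrix.

(a) We have $K\,\mathrm E[\Delta V]\le-n^{-0.45}(V-2\sqrt n)$. If $b=0$ and $r$ divides $K$, then $K\,\mathrm E[\Delta V]\le-n^{-0.45}V$.

(b) If $\kappa\in[1,2]$ satisfies $s_i(u_d)\ge\kappa\beta u_d$ for all $i$ and $d$, then
$$K\,\mathrm E[\Delta V]\le-\frac{2\kappa}{\sqrt{2\pi}}\Bigl(y+\frac{\ell'}y\Bigr)+2b+o(1),\qquad\text{where }\ell'=(1-o(1))\ell-\tfrac23(b+1).$$

### 4.4 Combining Everything

A matrix covering the final stage has $\Lambda\ge\alpha^*\ln m-O(1)$ on G-OneMax and $\Lambda=\Omega(m)$ on Sphere. Thus Lemma 5 yields Theorem 3.

For Theorem 4, Lemmas 6 and 7(a) bring the expectation of $V$ down to $O(\sqrt n)$. By Lemma 7(b), $V$ has negative drift whenever $\ell'$ exceeds $\pi b^2/(2\kappa^2)$ by a positive constant. In the other iterations, the optimum is sampled with probability $e^{-\ell H}$, where $\ell$ is bounded. Lemma 2 always permits $\kappa=1$. The optimal constant needs $\kappa$ close to $2$, which Lemmas 4(b) and 5 provide.

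## 5 Conclusion

For polynomially large $r$ in the range of [KW26], the borderless bound on G-OneMax survives the standard borders. It does not survive every constant multiple of them, because the multiplier enters the exponent of the runtime. On Sphere, the standard borders already cause a runtime exponential in $r$ for population sizes that are efficient without borders. This suggests that borders for ordered values should not be chosen by analogy with the binary case alone.

It remains open for which smallest $b$ the noise sustains itself on either function, and what happens for $K<r\ln^{30}n$.

## A Appendix

We assume that $n$ is sufficiently large. When we consider a single row, we drop the index $i$.

### A.1 Mathematical Tools

**Proof of Theorem 1.** Before the process first exceeds $x_2$, there is a last time $t'$ with $Z_{t'}\le x_1$. Jumps from at most $x_1$ to above $(x_1+x_2)/2$ have total probability at most $N\epsilon$.

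Now fix $t'$ with $Z_{t'+1}\in(x_1,(x_1+x_2)/2]$. Start $e^{\theta Z_t-\theta't}$ at time $t'+1$, and stop it at $\min\{N,\tau\}$ or when $Z$ leaves $(x_1,x_2]$. This is a supermartingale. By Markov's inequality, $Z$ leaves upward with probability at most $e^{\theta'N-\theta(x_2-x_1)/2}$. A union bound over $t'$ finishes the proof. ∎

### A.2 The Effect of One Iteration

**Proof of Lemma 1.** Let $q'$ be the value of $q$ after the iteration, and let
$$\tilde q_d=\bigl(q_d+(\mathbb 1\{d^+=d\}-\mathbb 1\{d^-=d\})/K\bigr)^+ .$$
With $Q=1-ra\ge1/2$, we have $\sum_d\tilde q_d=Q+\zeta$ for some $\zeta\in[0,1/K]$. The event $\zeta>0$ requires sampling a deficit with $q_d<1/K$, so it has probability at most $\delta$. We claim that
$$(1-2\zeta)\tilde q_d\le q'_d\le\tilde q_d\qquad\text{for all }d.\tag{1}$$

Step 3 multiplies $\min\{\tilde q_d,Q\}$ by a factor in $[Q/(Q+\zeta),1]$. This proves (1) unless $\tilde q_d>Q$. In that case,
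$$q'_d=Q-\sum_{d'\ne d}q'_{d'}\ge\tilde q_d-\zeta\ge(1-2\zeta)\tilde q_d .$$

Since $|\tilde q_d-q_d|\le I_d/K$, and since the row is unchanged if $X=Y$, inequality (1) gives (a). It also gives
$$K\,\mathrm E[\tilde q_d-q'_d]=O(\delta p_d).\tag{2}$$

Put $\tilde s_d=\sum_{d'}p_{d'}s(u_d-u_{d'})$, so that $\tilde s_d\le s(u_d)$ and $\tilde s_0=-\bar s$. A sample with deficit $d$ in this row wins with probability $(1-\tilde s_d)/2$. Hence
$$\Pr[d^+=d]=p_d(1-\tilde s_d),\qquad\Pr[d^-=d]=p_d(1+\tilde s_d),\tag{3}$$
and both events occur together with probability $p_d^2$. It follows that
$$K\,\mathrm E[\tilde q_d-q_d]=-2p_d\tilde s_d+p_d(1+\tilde s_d-p_d)(1-Kq_d)^+.\tag{4}$$
The last term is non-negative. Taking $d=0$ and using (2) proves (c).

The right-hand side of (4) is non-increasing in $\tilde s_d$, so for (b) we may replace $\tilde s_d$ by $S$. If $Kq_d<1$, then $a\le p_d\le\delta$, and the last term is at least $a(1+S-\delta)(1-Kp_d)$. If $Kq_d\ge1$, this lower bound is non-positive and holds trivially. Together with (2), this proves (b).

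By (1), we have
$$K\Delta q^\uparrow_d\le\mathbb 1\{d^+=d\}-\mathbb 1\{d^-=d\}+\mathbb 1\{d^-=d,\ q_d=0\}.\tag{5}$$
We multiply by $w_d$, take expectations using (3), and combine the terms $(d,d')$ and $(d',d)$ using that $s$ is odd. This gives (d).

Part (e) follows the idea of the speed limit in [Dro06]. By (1), $-K\Delta\Lambda\le|N_X-N_Y|+J$. Here $N_X$ and $N_Y$ count the zero deficits in the two samples, and $J$ counts the sampled zero deficits in rows with $q_{i,0}<1/K$. We have $\mathrm E[N_X-N_Y]=0$ and $\mathrm E[J]\le2n(a+1/K)$. Hoeffding's inequality applies to both sums. ∎

**Proof of Lemma 2.** Let $\sigma_j^2=\operatorname{Var}[u_{X_j}]\le1/4$. For $|\xi|\le2$, Bernoulli's inequality gives
$$\varphi_i(\xi)\ge\prod_{j\ne i}(1-\sigma_j^2\xi^2)\ge\prod_j(1-\xi^2/4)^{4\sigma_j^2}=(1-\xi^2/4)^{2\sigma^2}.$$
Write $\operatorname{sinc}x=(\sin x)/x$. For $0<u\le1$ and $|\xi|\le2$, we have
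$$\operatorname{sinc}^2(u\xi/2)\ge1-\xi^2/12\ge(1-\xi^2/4)^{1/3}.$$
Let $\nu=2\sigma^2+1/3$. The Fourier representation of the triangle function and $\varphi_i\ge0$ yield
$$\begin{aligned}\frac{s_i(u)}u&\ge\frac1u\,\mathrm E\bigl[(1-|D_i|/u)^+\bigr]=\frac1{2\pi}\int\operatorname{sinc}^2(u\xi/2)\,\varphi_i(\xi)\,d\xi\\&\ge\frac1{2\pi}\int_{-2}^2(1-\xi^2/4)^\nu\,d\xi=\frac{\Gamma(\nu+1)}{\sqrt\pi\,\Gamma(\nu+3/2)}\ge\frac1{\sqrt{\pi(\nu+1)}}=\beta .\end{aligned}$$
The second line also bounds $\frac1{2\pi}\int_{-2}^2\varphi_i$ from below. ∎

### A.3 Self-Sustaining Noise

**Proof of Lemma 3.** *Part (a), types I and II.* The Lévy density of $Z_{h^c}$ is $\nu(|u|)$, where $\nu(v^g)=h^c(v)/(gv^{g-1})$ on $(0,1]$ and $\nu=0$ beyond $1$. The function $\nu$ is non-increasing. As in Khinchin's representation of unimodal laws, the Lévy density is therefore a mixture of uniform densities on intervals $[-t,t]$, with mixing measure $2t\,d(-\nu)(t)$.

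Thus $Z_{h^c}$ can be generated as follows. Draw a Poisson process with this intensity, and for each point $t$ add an independent uniform variable on $[-t,t]$.

Let $t^*$ be the largest point, or $0$ if there is none. Integration by parts shows that $[t,1]$ has intensity $2t\nu(t)+2\int_t^1\nu$. Hence $\Pr[t^*<x^g]=F_h(x)$ for $x\ge c$. We condition on everything except the uniform variable belonging to $t^*$ and obtain
$$\mathcal Q(Z_{h^c},u)\le\mathrm E[\min\{1,u/t^*\}]=u+u\int_u^1\frac{\Pr[t^*<t]}{t^2}\,dt .$$
For $u=v^g$ with $v\ge c$, the right-hand side equals $S_h(v)$.

*Part (a), type III.* Here $\psi_h(\xi)=2\alpha\operatorname{Cin}(|\xi|)$, where $\operatorname{Cin}(\xi)=\int_0^\xi\frac{1-\cos t}t\,dt$. We claim that $\operatorname{Cin}(\xi)\ge\frac12\ln(1+\xi^2/2)$.

On $[0,3\pi/2]$, this follows by comparing derivatives, since $\cos\xi\le e^{-\xi^2/2}\le1/(1+\xi^2/2)$ there. For larger $\xi$, with Euler's constant $\gamma>0.57$,
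$$\operatorname{Cin}(\xi)=\ln\xi+\gamma+\int_\xi^\infty\frac{\cos t}t\,dt\ge\ln\xi+\gamma-\frac2\xi\ge\ln\xi,$$
which suffices. Therefore
$$e^{-\psi_h(\xi)}\le(1+\xi^2/2)^{-\alpha}.\tag{6}$$
Bounding the density of $Z_h$ by Fourier inversion gives
$$\mathcal Q(Z_h,v)\le\frac v\pi\int(1+\xi^2/2)^{-\alpha}\,d\xi=v\sqrt{\frac2\pi}\,\frac{\Gamma(\alpha-1/2)}{\Gamma(\alpha)}\le S(v).$$

*Part (b), type I.* Let $v_0=1/100$. For $x\ge v_0$, we have $F_h(x)=e^{-3/4}x^{3/2}\le x^{3/2}/2$. Thus $S(v)\le v^2(2v^{-1/2}-1)$ for $v\ge v_0$.

Put $t=\sqrt v$. We use $3/2-t^2\le1.86-1.2t$ and then the AM–GM inequality:
$$\begin{aligned}(2h(v)-1)S(v)&\le(\tfrac32-t^2)(2t-t^2)\\&\le\frac{(1.86-1.2t)(2t)(1.6-0.8t)}{1.6}\le\frac{(3.46/3)^3}{1.6}<0.96 .\end{aligned}$$

For $x<v_0$, we have $F_h(x)\le v_0^{3/2}e^{-\frac32(v_0/x-1)}$. Substituting $t=v_0/x$, we get for $v<v_0$ that
$$\frac{S(v)}{v^2}\le19+2v_0^{-1/2}\int_1^\infty te^{-\frac32(t-1)}\,dt=19+\frac{200}9<42 .$$
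Hence $2h(v)S(v)\le0.63$ in this range.

In both ranges, $2hS\le1+S-0.04$. This suffices because $b\ge1$.

*Part (b), type II.* Here $F_h(x)=e^{-2}x^2$. Thus $2hS\le2(1+e^{-2})<3\le b-1$.

*Part (b), type III.* We have $(2hS)^2=\frac8\pi G(\alpha)$, where
$$G(\alpha)=\frac{\alpha^3}{(\alpha-1/2)^2}=\alpha+1+\frac{3/4}{\alpha-1/2}+\frac{1/8}{(\alpha-1/2)^2}.$$
The function $G$ is convex. Since $b\ge4$, we have $G(1)=4<\pi b^2/8$. Since $\alpha^*\ge2$, we have $G(\alpha^*)\le\alpha^*+1.6<\pi b^2/8$. So the maximum of $2hS$ over $\alpha\in[1,\alpha^*]$ is strictly less than $b$. ∎

**Proof of Lemma 4.** We first isolate the part of the matrix that creates the noise. In each column $d\ge1$, scale the numbers $p_{j,d}z_j^k$ down so that they sum to exactly $h^c(v_d)/R$. Then replace by zeros row $i$ and all rows with $1-z_j>1/\ln n$. Call the resulting entries $\hat p_{j,d}$.

The total mass removed in the second step is at most $1/k+ne^{-k/\ln n}=o(1)$. Moreover, $\hat p_{j,d}\le z_jp_{j,d}$. The factor of $\varphi_i(\xi)$ belonging to row $j$ is at most $1-2\sum_{d\ge1}z_jp_{j,d}(1-\cos(\xi u_d))$. Hence, uniformly in $\xi$,
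$$\varphi_i(\xi)\le e^{-\psi_n(\xi)+o(1)},\qquad\text{where }\psi_n(\xi)=\frac2R\sum_{d=1}^Rh^c(v_d)\bigl(1-\cos(\xi u_d)\bigr).\tag{7}$$

**Decay on Sphere.** Let $4\le\xi\le A/c^2$, which implies $\xi\le R^2$. At least $R\xi^{-1/2}/2$ of the points $v_d$ lie in $[\xi^{-1/2},2\xi^{-1/2}]$. Each of them has $1-\cos(\xi u_d)\ge0.45$ and $h^c(v_d)\ge3\xi/(400A)$. Therefore
$$\psi_n(\xi)=\Omega(\sqrt\xi).\tag{8}$$

**Decay on G-OneMax.** Let $1\le\xi\le\pi R$, and put $\alpha=1$ for type II. Let $d_0=\lceil R\max\{c,1/\xi\}\rceil$. Summation by parts gives
$$\Bigl|\sum_{d=d_0}^R\frac{\cos(d\xi/R)}d\Bigr|\le\frac1{d_0\sin(\xi/(2R))}\le\pi .$$
Since $cR\ge1$, we have $\sum_{d=d_0}^R1/d\ge\ln\min\{\xi,1/c\}-\ln2$. Hence
$$\psi_n(\xi)\ge2\alpha\bigl(\ln\min\{\xi,1/c\}-4\bigr).\tag{9}$$
Note that $A/c\le\pi R$.

By (7), (8), and (9), on both functions we have
$$\varphi_i(\xi)=O\bigl((1+|\xi|)^{-2}\bigr)\qquad\text{for }|\xi|\le A/c^g,\tag{10}$$
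and the same bound holds for $e^{-\psi_n}$.

**Part (a).** Suppose the claim fails for infinitely many $n$, with stages $(h_n,S_n,c_n)$ and points $v_n\ge c_n$. (In this paragraph and the two cases, the subscript $n$ refers to this sequence.) We pass to a subsequence on which the type is fixed and on which $c_n\to c$, $v_n\to v$, and $\alpha_n\to\alpha$. Let $h$ and $S$ be the limiting functions. For type III, we have $c=0$ because $m\to\infty$.

*Case 1: $v=0$.* Then $c=0$, and the Riemann sums $\psi_n$ converge pointwise to $\psi_h$. Theorem 2, (7), (10), and dominated convergence give
$$\limsup_n\frac{s_i(v_n^g)}{v_n^g}\le\Bigl(1+\frac\pi A\Bigr)\frac1\pi\int e^{-\psi_h}.$$
Since $e^{-\psi_h}$ is integrable, $Z_h$ has a continuous density. By Lemma 3(a),
$$\frac1\pi\int e^{-\psi_h}=\lim_{u\to0}\frac{\Pr[|Z_h|\le u]}u\le\liminf_n\frac{S_n(v_n)}{v_n^g}.$$
As $\pi/A<\varepsilon$, this is a contradiction.

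*Case 2: $v>0$.* Fix $t>0$. Mark a sampled deficit $d\ge tR$ in row $j$ with probability $\hat p_{j,d}/p_{j,d}$. Let $P_j$ be the probability that a sample from row $j$ is marked. Then $\sum_jP_j=O(1)$, and $P_j=0$ unless $1-z_j\le1/\ln n$.

Split each sampled cost into its marked and its unmarked part. Making the two parts independent changes their joint law by at most $2P_j(1-z_j)$ in total variation. Replacing the marked part by a compound Poisson variable of the same intensity changes it by at most $P_j^2$, as in Le Cam's inequality. These errors sum to $O(1/\ln n)$.

Hence $D_i$ is within total variation distance $o(1)$ of a sum of two independent variables. One of them is a symmetric compound Poisson variable, and it converges weakly to $Z_{h^c\mathbb 1_{[t,1]}}$.

Adding an independent variable cannot increase $\mathcal Q$. Also, by tightness and the portmanteau theorem, $\mathcal Q(Z,u)$ is upper semicontinuous under weak convergence of $Z$ and convergence of $u$. Letting $n\to\infty$ and then $t\to0$, we obtain
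$$\limsup_ns_i(v_n^g)\le\mathcal Q(Z_{h^c},v^g)\le S(v)=\lim_nS_n(v_n).$$
Since $S(v)>0$, this is again a contradiction.

**Part (b).** The variable $RD_i$ is an integer. For integers $|j|\le R$, Fourier inversion and Lemma 2 give
$$\Pr[RD_i=j]=\frac1{2\pi R}\int_{-\pi R}^{\pi R}\varphi_i(\xi)\cos(\xi j/R)\,d\xi\ge\frac1R\Bigl(\beta-\frac1{4\pi}\int_{-\pi R}^{\pi R}\xi^2\varphi_i(\xi)\,d\xi\Bigr).$$
As $c=A/r$, inequality (9) shows that $e^{-\psi_n(\xi)}=O((1+|\xi|)^{-2\alpha^*})$ on the entire range of integration, and $\alpha^*>4$. By (6), (7), and dominated convergence, the last integral is at most
$$\int\xi^2(1+\xi^2/2)^{-\alpha^*}d\xi+o(1)=\sqrt{2\pi}\,\frac{\Gamma(\alpha^*-3/2)}{\Gamma(\alpha^*)}+o(1).$$
This is at most an absolute constant times $b^{-3}$. Summing over the $2d$ integers $j\in(-d,d]$ proves the claim. ∎

**Proof of Lemma 5.** We have $M\ge\ln^{30}n$ and $\delta+aK=O(1/M)$. The functions $S$ and $hS$ are uniformly bounded over all stages. Fix $\varepsilon\in(0,1/4]$ so small that $2(1+\varepsilon)^2hS\le2hS+\eta/2$, and choose $A$ as in Lemma 4.

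**The schedule.** We fix a sequence of stages $(h_t,S_t,c_t)$ with $c_0=1$. It first lowers $c$ to $c_*$. On G-OneMax, it then raises $\alpha$ from $1$ to $\alpha^*$. Afterward, it stays at the final stage. We choose the speed so that $h_t^{c_t}$ grows pointwise by at most $\eta/K$ per step. Since all these functions are $O(m^2)$, the final stage can be reached in $O(Km^2)$ steps.

An *epoch* is a maximal interval of iterations with $\Lambda\le n/k^2$. We restart the schedule at the beginning of each epoch and count time from there. During an epoch,
$$\sum_iz_i^k\ge n-k\Lambda\ge(1-1/k)n.\tag{11}$$

Fix $d\ge1$, and put $B_t=h_t^{c_t}(v_d)/R$ and $\rho_t=\lambda_d/B_t$. Then $3/4\le RB_t=O(m^2)$ and $B_t=O(m)$. By (11) and $p_{i,d}\ge a$, we have $\rho_0\ge1+\varepsilon$.

Let $\tau$ be the first time at which the epoch has ended or the current stage is not covered. In the next three steps, we assume $t<\tau$.

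**Bounding the drift.** By convexity of $z\mapsto z^k$, each row satisfies
$$\Delta(p_dz^k)\ge z^k\Delta p_d+kz^{k-1}(p_d\Delta z+\Delta p_d\Delta z).$$
By Lemma 1(c), $K\,\mathrm E[\Delta z]\ge-O(\delta z)$. By Lemma 1(a),
$$K^2\,\mathrm E|\Delta p_d\Delta z|\le4\,\mathrm E[(I_d+p_d)(I_0+z)]\le28p_dz .$$

Let $v=\max\{v_d,c_t\}$ and $S=(1+\varepsilon)S_t(v)$. By Lemma 4(a) and monotonicity of the signal, $s_i(u_d)\le S$ for all $i$. We apply Lemma 1(b), sum over the rows, and use (11). This yields
$$KR\,\mathrm E[\Delta\lambda_d]\ge b(1+S)-o(1)-\bigl(2S+O(k/M)\bigr)R\lambda_d .$$

If $\rho_t\le1+\varepsilon$, then $R\lambda_d\le(1+\varepsilon)h_t(v)=O(m^2)$. Since $km^2/M=o(1)$, Lemma 3(b) shows that the right-hand side is then at least $3\eta$. We have $\Delta\rho_t=(\Delta\lambda_d-\rho_t\Delta B_t)/B_{t+1}$ and $0\le\Delta B_t\le\eta/(KR)$. Hence
$$\mathrm E[\Delta\rho_t]\ge\frac\eta{KRB_{t+1}}\qquad\text{if }\rho_t\le1+\varepsilon.\tag{12}$$

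**Bounding the step size.** If $z\ge1/2$, then Lemma 1(a) and $k=o(K)$ give
$$K|\Delta(p_dz^k)|=O(k)\,z^k(I_d+p_d).$$
The rows with $z<1/2$ change $K\lambda_d$ by at most $Kn(2/3)^k=o(\lambda_d)$ in total. Therefore
$$K|\Delta\lambda_d|=O(k\Sigma),\qquad\text{where }\Sigma=\lambda_d+\sum_iz_i^kI_{i,d}.\tag{13}$$
The last sum has independent terms in $[0,1]$, and its mean is at most $2\lambda_d$.

**Applying negative drift.** Let $\theta=mk$, and first assume $\rho_t\le1+\varepsilon$. By (13), $\theta|\Delta\rho_t|\le\theta_1\Sigma$ for some $\theta_1=O(\theta k/(KB_t))$. We have $\theta_1(1+B_t)=O(mk^2/M)=o(1)$, and so $\mathrm E[e^{\theta_1\Sigma}]=O(1)$.

Tilting the distribution by $e^{\theta_1\Sigma}$ keeps the terms of $\Sigma$ independent and increases their means by a factor of at most $e^{\theta_1}$. Thus $\mathrm E[\Sigma^2e^{\theta_1\Sigma}]=O(B_t+B_t^2)$. With $e^{-x}\le1-x+x^2e^{|x|}$ and (12), we obtain
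$$\mathrm E[e^{-\theta\Delta\rho_t}]\le1-\frac{\theta\eta}{KRB_{t+1}}+O\Bigl(\frac{\theta^2k^2(1+B_t)}{K^2B_t}\Bigr)\le1 .$$
The last step holds because the ratio of the third term to the second is $O(m^2k^3/M)=O(k^3M^{-1/3})=o(1)$.

Now assume $\rho_t\ge1+\varepsilon$. A jump below $1+\varepsilon/2$ requires $|\Delta\lambda_d|\ge\varepsilon\lambda_d/4$, and thus $\Sigma=\Omega(K\lambda_d/k)$. This is $\omega(\mathrm E[\Sigma])$. By a Chernoff bound, the probability of such a jump is at most
$$e^{-\Omega(K\lambda_d/k)}\le e^{-\Omega(M/k)}\le e^{-mk}.$$

Let $N=e^{m\ln^2n}$. We apply Theorem 1 to $-\rho_t$ and take a union bound over all $d$ and over the at most $N$ epochs. Except with probability $RN^2e^{-\Omega(mk)}=e^{-\Omega(mk)}$, the current stage is covered throughout every epoch up to iteration $N$.

**The schedule finishes in time.** We apply Lemma 1(e) with $x=n^{0.6}$. Since $m\le n^{1/6}$, except with probability $3Ne^{-\Omega(n^{0.2})}\le e^{-mk}$, each of the first $N$ iterations decreases $\Lambda$ by at most $O(n^{0.6}+n/M)/K$.

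Over $O(Km^2)$ iterations, the decrease is then $O(n^{0.94}+nM^{-1/3})=o(n/k^2)$. Initially $\Lambda\ge n/2$, so every epoch is entered from above $n/k^2$. Hence $\Lambda\ge n/(2k^2)$ until the schedule of the epoch reaches its final stage. ∎

### A.4 Progress Toward the Optimum

Under the assumptions of Theorem 4, we have $\delta=O(n^{-1/2}\ln^{-4}n)$ and $u_1\ge n^{-1/6}$. The expected cost $\mu=\sum_{i,d}u_dp_{i,d}$ of a sample satisfies
$$U-\sqrt n\le\mu\le U+b\qquad\text{and}\qquad\sigma^2\le2\sum_{i,d}p_{i,d}u_d^2\le2\mu.\tag{14}$$

Consider a row with $z\ge1/(4r)$. By Lemma 1(a), $|\Delta z|\le4/K\le z/2$ and $K^2\,\mathrm E[(\Delta z)^2]=O(z(1-z))$. Taylor's theorem, Lemma 1(c), and $1/(Kz)=O(\delta)$ give
$$K\,\mathrm E[\Delta(-\ln z)]\le-2\bar s+O(\delta),\qquad K\,\mathrm E[\Delta\chi(z)]\le(1-z)\bigl(-2\bar s+O(\delta)\bigr).\tag{15}$$
If also $z\le1/r$, then $2\bar s\ge\beta u_1$ by Lemma 2. For $0<\vartheta\le1$, we then have
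$$\mathrm E[e^{-\vartheta K\Delta z}]\le\exp\bigl(-\vartheta z\,(\beta u_1-O(\delta+\vartheta))\bigr).\tag{16}$$

**Proof of Lemma 6.** The bound on $\beta$ follows from (14).

**Reaching a regular matrix.** Let $\tau$ be the first time at which $U\le U_0$ or some $z_i<1/(2r)$. Before $\tau$, Lemma 1(d), Lemma 2, and (15) yield
$$K\,\mathrm E[\Delta\Phi]\le-2\beta\mu+o(\sqrt n),\qquad K\,\mathrm E[\Delta U]\le-\beta\sigma^2+2b\le-\frac y{\sqrt{2\pi}}+2b+1 .$$
The first drift is strong when the noise is small, and the second when it is large. We combine them in the potential $\Psi=\Phi+n\ln(1+U/\sqrt n)$. Using concavity, $2\mu\ge U$, and $U+\sqrt n\le2U$, we get
$$\begin{aligned}K\,\mathrm E[\Delta\Psi]&\le-\frac1{\sqrt{2\pi}}\Bigl(\frac Uy+\frac{ny}{2U}\Bigr)+\frac{(2b+1)n}{U_0}+o(\sqrt n)\\&\le-\sqrt{\frac n\pi}+\frac{\sqrt n}4+o(\sqrt n)\le-\frac{\sqrt n}4 .\end{aligned}$$

We always have $\Psi\ge0$, and $\Psi=O(n\log n)$ before $\tau$. By additive drift, $\mathrm E[\tau]=O(K\sqrt n\log n)$ from every starting matrix. Applying Markov's inequality $O(\log n)$ times shows that $\tau\le N_1$ with probability at least $1-1/n$, for some $N_1=O(K\sqrt n\log^2n)$.

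Next, let $\vartheta=n^{-1/2}\ln^{-5/2}n$. By (16), Theorem 1 applies to $-z_i$ with thresholds $-1/r$ and $-1/(2r)$, with $\theta=\vartheta K$, and with $\theta'=O(\vartheta^2/r)$. We have $\theta'N_1=o(\theta/r)$ and $\theta/r\ge\ln^{3/2}n$. So the probability that some $z_i$ falls below $1/(2r)$ by time $\min\{N_1,\tau\}$ is $n^{-\omega(1)}$.

Hence, with probability $1-O(1/n)$, the algorithm reaches a matrix with $U\le U_0$ and all $z_i\ge1/(2r)$ within $N_1$ iterations.

**Staying regular.** We start from such a matrix and apply Theorem 1 up to the first matrix that is not regular.

For regular matrices, $\beta u_1=\Omega(n^{-5/12})$. Thus (16) is at most $1$ if $\vartheta$ is a small constant multiple of $n^{-5/12}$. So $z_i$ falls below $1/(4r)$ within $N$ iterations with probability at most $Ne^{-\Omega(n^{1/12}\ln^4n)}$.

By (5), $K\Delta U\le J-|D|$, where $J$ counts the sampled deficits $d\ge1$ with $q_{i,d}=0$. In particular, $\Delta U\le2n/K\le U_0/2$. We have $\mathrm E[J]\le2b$, and $\mathrm E|D|\ge\beta\sigma^2$ by (3) and Lemma 2. If the matrix is regular and $U>U_0$, then
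$$\sigma^2\ge2\sum_{i,d}z_ip_{i,d}u_d^2\ge\frac{\mu u_1}{2r}=\Omega(n^{1/6}),$$
and so $\mathrm E[J-|D|]\le-1$.

Each of the $2n$ sampled deficits changes $J-|D|$ by at most $2$. The bounded-differences inequality gives $\mathrm E[e^{x(J-|D|)}]\le e^{-x+x^2n}$ for $x>0$. Hence Theorem 1 applies to $U$ with $\theta=K/n$ and $\theta'=0$. It shows that $U$ exceeds $2U_0$ within $N$ iterations with probability at most $Ne^{-\Omega(r\ln^4n)}$.

We have $H=O(\min\{r,n^{1/12}\})$. For $N=n^H$, all these probabilities therefore sum to $n^{-\omega(1)}$. ∎

**Proof of Lemma 7.** We have $w_d\le2+R^g/H\le W$. For $1\le d'<d$, it follows that
$$(w_d-w_{d'})\,s(u_d-u_{d'})\ge-(W-w_d)\,s(u_d).$$
Adding the term $d'=0$, we obtain for $d\ge1$ that
$$\sum_{d'<d}p_{d'}(w_d-w_{d'})\,s(u_d-u_{d'})\ge\bigl(w_d-(1-z)W\bigr)s(u_d).$$
By Lemma 1(d), (15), and $p_d=q_d+a$, one row thus contributes to $K\,\mathrm E[\Delta V]$ at most
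$$-2\sum_dq_dw_d\,s(u_d)-4W(1-z)\bar s+a\sum_dw_d+O\bigl(W\delta(1-z)\bigr).$$

Now assume $s(u_d)\ge\kappa\beta u_d$ for all $d$. The quotient $\chi(z)/(1-z)^2=\sum_{j\ge2}(1-z)^{j-2}/j$ decreases in $z$, and so it is at most $2\ln r$ for $z\ge1/(4r)$. Hence
$$4W(1-z)\bar s\ge\frac{4\kappa\beta(1-z)^2\ln r}H\ge\frac{2\kappa\beta\,\chi(z)}H .$$

We sum over the rows, using the following three facts:

- $\sum_{i,\,d\ge1}q_{i,d}+\sum_i\chi(z_i)=\Phi-b$.
- $na\sum_dw_d\le(2+o(1))b$.
- $W\delta\Lambda\le WH\delta\ell=o(\beta\ell)$, because $WH\le n^{1/6}\ln n$ and $\beta=\Omega(n^{-1/4})$.

The result is
$$K\,\mathrm E[\Delta V]\le-2\kappa\beta\Bigl(2\sum_{i,d}q_{i,d}u_d^2+(1-o(1))\ell-\frac bH\Bigr)+(2+o(1))b.\tag{17}$$
By (14), we have
$$2\sum_{i,d}q_{i,d}u_d^2\ge\sigma^2-\tfrac23b-o(1)=y^2-\tfrac23(b+1)-o(1).$$
Substituting this into (17) proves (b).

For (a), we take $\kappa=1$, as Lemma 2 permits. Then (17) is at most $-\beta\ell+3b$. Accounting for the rounding,
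$$V\le3W\Phi+\frac nK\sum_dw_d\le3WH\ell+\sqrt n .$$
Since $\beta/(3WH)\ge n^{-0.45}$, the first claim follows. If $b=0$ and $r$ divides $K$, then all frequencies are multiples of $1/K$. Both the term $3b$ and the rounding term vanish, which gives the second claim. ∎

### A.5 Combining Everything

**Proof of Theorem 3.** A matrix covering the final stage satisfies
$$\Lambda\ge\sum_{d=1}^R\lambda_d\ge\frac1R\sum_{d=1}^Rh^{c_*}(v_d).$$
On G-OneMax, this is at least $\alpha^*\sum_{d\ge c_*R}1/d\ge\alpha^*\ln m-O(1)$. On Sphere, it is at least $\lfloor c_*R\rfloor h(c_*)/R=\Omega(m)$. Since $m\le n^{1/6}$, the alternative $\Lambda\ge n/(2k^2)$ in Lemma 5 implies the same bounds.

An iteration samples the optimum with probability at most $2e^{-\Lambda}$. For $t\le e^{m\ln^2n}$, we therefore have
$$\Pr[T\le t]\le e^{-\Omega(mk)}+\begin{cases}O(t\,m^{-\alpha^*})&\text{on G-OneMax},\\ t\,e^{-\Omega(m)}&\text{on Sphere}.\end{cases}$$
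Both claims follow, noting that $\pi b^2/8-2=\alpha^*-1/4$. ∎

**Proof of Theorem 4.** In parts (a), (c), and (d), we call a matrix *good* if it is regular. In part (b), we also require that it covers the final stage.

Under the assumptions of (b), we have $M\ge r^3=n^{\Omega(1)}$ and $m=r$, so Lemma 5 applies. A regular matrix then has $\Lambda\le R\mu=O(n^{2/3})$, which excludes the first alternative of that lemma. By Lemmas 5 and 6, with probability $1-O(1/n)$, the matrix becomes good within $O(K\sqrt n\log^2n)$ iterations and stays good for longer than the claimed runtime.

Start from any good matrix. Let $\tau$ be the first time at which the matrix is not good or the optimum has been sampled. It suffices to show that
$$\mathrm E[\tau]=O(K\sqrt n+T_b),\tag{18}$$
because $O(\log n)$ applications of Markov's inequality then give the theorem.

Let $t_1=\lceil K\sqrt n\rceil$. Since $V$ is polynomially bounded on regular matrices, Lemma 7(a) yields
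$$\mathrm E[V_{t_1}\mathbb 1\{\tau>t_1\}]\le2\sqrt n+o(1).$$

**Part (d).** Here Lemma 7(a) shows that this expectation is $n^{-\omega(1)}$. Either $V\ge u_1/K$, or $V=0$ and the optimum is sampled with certainty. So $\tau\le t_1+1$ with probability $1-o(1)$ from every good matrix, which implies (18).

**Negative drift in parts (a) to (c).** Put $\ell^*=\pi b^2/2+b+1$ in (a) and (c), and $\ell^*=\pi b^2/8+b$ in (b). We claim that good matrices with $\ell>\ell^*$ satisfy $K\,\mathrm E[\Delta V]\le-\Omega(1)$.

We have $y+\ell'/y\ge2\sqrt{\ell'}$. By Lemma 7(b), it therefore suffices that $\ell'$ exceeds $\pi b^2/(2\kappa^2)$ by a positive constant. In (a) and (c), this holds with $\kappa=1$.

In (b), we have $\ell'\ge\pi b^2/8+(b-2)/3-o(1)$, and we distinguish two cases.

- If $y\ge3b$, then Lemma 7(b) with $\kappa=1$ proves the claim directly, since $6/\sqrt{2\pi}>2$.
- If $y<3b$, then $\beta\ge1/(8b)$, and Lemma 4(b) permits $\kappa=2-8C_0/b^2$. For large $b$, the value $\pi b^2/(2\kappa^2)$ exceeds $\pi b^2/8$ by at most an absolute constant. The claim follows once $b$ is large enough.

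**Concluding.** Among the iterations in $[t_1,\tau)$, let $N_{\le}$ count those with $\ell\le\ell^*$, and let $N_>$ count the others. Each iteration of the first kind samples the optimum with probability at least $e^{-\Phi}\ge e^{-\ell^*H}$. Thus
$$\mathrm E[N_\le]\le e^{\ell^*H}=O(T_b).$$
In these iterations, $K\,\mathrm E[\Delta V]=O(1)$ by (17). Summing the drift from $t_1$ to $\tau$ and using $V\ge0$ gives
$$\mathrm E[N_>]=O\bigl(K\,\mathrm E[V_{t_1}\mathbb 1\{\tau>t_1\}]+\mathrm E[N_\le]\bigr)=O(K\sqrt n+T_b).$$
This proves (18). ∎

**Proof of Corollary 5.** Suppose that $K\ge\sqrt n$. Lemma 1(e) with $x=\sqrt n\ln n$ shows that, with probability $1-o(1)$, we have $\Lambda\ge n/4$ during the first $\Omega(K\sqrt n/\ln n)$ iterations. Hence, with probability $1-o(1)$,
$$T=\Omega(K\sqrt n/\ln n).\tag{19}$$

For (a), if $K\le nr/\ln^{30}n$, then $m=\omega(\log n)$, and Theorem 3(b) gives a superpolynomial bound. Otherwise, (19) gives the claim.

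For (b), if $K\le n/r^2$, then $m=r$, and Theorem 3(a) gives $T\ge r^{7.8}\ge n^{1.24}$. Otherwise, (19) gives $T=\Omega(n^{1.18}/\ln n)$. ∎
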